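# Polynomial Buffer Lower Bounds for Max-Weight Admission Control in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the admission controller of Jaramillo and Ying scales with the number $n$ of links. Their analysis guarantees a feasible request its rate $\bar x$ up to an error $O(n)/k$, where $k$ is the buffer size of the requesting link. We replace $n$ by a count of links discounted by distance, and we prove lower bounds. Consider bipartite conflict graphs of degree at most $d$ with perfect channels, where $\bar x<1/2$ and $g=(d-1)\bar x/(1-\bar x)$ is an integer at least 2. For this class the best possible numerator is $\Theta(n^{\log g/\log(d-1)})$. The extremal example is a tree whose arrivals are i.i.d. in time but correlated across links. For independent arrivals we prove a lower bound of $n^{1-o(1)}$ at arbitrarily light fixed load, using degree $n^{o(1)}$, rate $n^{-o(1)}$, and an unreliable requesting link. The lower bounds assume that links with empty queues stay silent.

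## I. Introduction

A wireless network that carries voice or video must decide whether a new flow fits alongside those it already serves. Interference makes the capacity region hard to describe, so it is attractive to settle the question by experiment: the new link sends at low priority and observes the rate it obtains.

Jaramillo and Ying [1] proposed such a test. It combines max-weight scheduling with a resource allocator that, in effect, gives the new link a buffer of size $k$ and each existing link a larger buffer of size $K$. When the requested rate $\bar x$ is feasible, their Theorem 2 shows that the new link obtains at least

$$\bar x-B_6/k, \tag{1}$$

where $B_6$ is proportional to the number $n$ of links. To rely on (1), a link must therefore choose its buffer according to the size of the whole network. Since interference is local, one might expect that the degree of the conflict graph could replace $n$ when the load is well below capacity. We show that it cannot.

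Our contributions are the following.

1. At any load below one, we replace $B_6$ by a sum in which each link is discounted exponentially in its distance from the request. On conflict graphs of uniformly subexponential growth, this sum is bounded independently of $n$.

2. We construct bounded-degree trees, with correlated or periodic arrivals, on which a feasible request obtains rate zero unless $k$ is polynomial in $n$. For bipartite graphs of degree at most $d$ with perfect channels, our bounds match up to a constant factor whenever $\bar x<1/2$ and $(d-1)\bar x/(1-\bar x)$ is an integer at least 2. For example, with $d=5$ and $\bar x=1/3$, the best constant in (1) is $\Theta(\sqrt n)$. The worst mean queue of a single link under ordinary max-weight scheduling has the same order.

3. With independent Bernoulli arrivals, we show that a buffer of size $n^{1-o(1)}$ can be necessary at arbitrarily light fixed load. These networks have degree $n^{o(1)}$ and rate $\bar x=n^{-o(1)}$, and only the requesting link is unreliable.

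In items 2 and 3, we take $K\ge k+3$, and the scheduler may break ties in any way that leaves empty links silent.

## II. Related Work

Max-weight scheduling was introduced in [2]. The drift method for combining it with utility maximization, used in [1] and in our upper bound, comes from [3]. Order-optimal delay for max-weight is proved in [4] for ad hoc networks whose typical schedules contain a constant fraction of the links, and in [5] for ON/OFF downlinks. These results average over the network, whereas an admission decision depends on one specified link.

Moment bounds for utility-maximizing allocations, including bounds uniform in size for certain lattice networks, are given in [6]. Low-delay scheduling on graphs of polynomial growth is obtained in [7] by partitioning the graph. Our Lemma 1 uses the related device of cutting at a geometrically distributed radius [8], but only in the analysis.

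Large queues under max-weight are known in other settings. They can be exponentially large when an adversary controls arrivals and link rates [9], and heavy-tailed traffic can make the mean delay of other flows infinite [10]. It is also folklore that the center of a large star needs a long queue to compete with its leaves. Our trees have fixed channels, bounded degree, and at most one arrival per link and slot. Their arrival pattern adapts frozen colorings of trees [11], in which the colors of the children leave only one choice for the parent.

We know of no earlier polynomial lower bound on an individual max-weight queue under such conditions at a fixed load below capacity.

## III. System Model

We use the model of [1]. Let $\mathcal L$ be the set of existing links, let $o$ be the requesting link, and put $\mathcal L^+=\mathcal L\cup\{o\}$ and $n=|\mathcal L^+|$. The links are the vertices of a *conflict graph* $G$, and distances and degrees refer to $G$. A feasible schedule $s$ is the indicator vector of an independent set.

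The channel state $c_l(t)$ is Bernoulli with mean $\bar c_l>0$ and is independent of the past. The channel is *perfect* if $\bar c_l=1$. The capacity region $\mathcal C$ is the convex hull of the vectors $(\bar c_ls_l)_l$. Every link asks for rate $\bar x$, and the *load* is at most $\rho$ if $(\bar x/\rho)\mathbf 1\in\mathcal C$.

The controller of [1] has utility parameters $u,u_n$ and a step size $\epsilon$. Write $K=u/\epsilon$ and $k=u_n/\epsilon$, and set $K_l=K$ on $\mathcal L$ and $K_o=k$. In slot $t=0,1,\dots$, the controller chooses

$$s(t)\in\arg\max_s\sum_l q_l(t)\bar c_ls_l,\qquad x_l(t)\in\arg\max_{0\le x\le\bar x}\,(K_l-q_l(t))\,x. \tag{2}$$

Link $l$ then admits $a_l(t)$ packets. Given the past, $a_l(t)$ has mean $x_l(t)$ and variance at most $\sigma^2$. As in [1], independence across links is not required. The queues evolve by

$$q_l(t+1)=[q_l(t)+a_l(t)-c_l(t)s_l(t)]^+, \tag{3}$$

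from any fixed initial state with $q_o(0)=0$. The case $k=K=\infty$ means that $x_l(t)=\bar x$ always, which is ordinary max-weight scheduling.

Denote by $r_l^-$ and $r_l^+$ the lower and upper limits of $\frac1T\sum_{t=1}^TE[x_l(t)]$. An *instance* consists of a network, an arrival law and a tie-breaking rule.

**Definition 1.** The *loss constant* of a class of instances with load at most one is the least $\beta$ such that $r_o^-\ge\bar x-\beta/k$ for every instance in the class and all finite $k>0$ and $K\ge k+3$. ◇

By (1), the loss constant is $O(n)$ when $\sigma^2$ is bounded. Our problem is to find its true order in sparse networks.

## IV. A Local Performance Bound

We first improve (1). Fix a link $v$ and $0<\gamma<1$. Define

$$w_v=1,\qquad w_l=\gamma^{\operatorname{dist}(v,l)-1}\quad(l\ne v),\qquad W_v(\gamma)=\sum_l w_l,$$

where links in other components have weight zero. Note that $W_v(\gamma)\le n$. Put $B=(\bar x^2+\sigma^2+1)/2$.

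**Lemma 1.** Suppose that $\mu\in\mathcal C$, or that $G$ is bipartite and $\mu_l=\bar c_l/(1+\gamma)$ for all $l$. If $s$ is a max-weight schedule for $q\ge0$, then

$$\sum_l w_lq_l\bar c_ls_l\ \ge\ q_v\mu_v+\gamma\sum_{l\ne v}w_lq_l\mu_l. \qquad ◇$$

The proof is in Appendix A. Thus the scheduler is approximately optimal for the discounted weights around every link, although it never sees those weights.

**Lemma 2.** Let $\mu$ be as in Lemma 1. Suppose that $\xi_v\le\mu_v$ and that $\xi_l\le\gamma\mu_l$ for $l\ne v$. Then

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_l w_l\,E\big[q_l(t)(\xi_l-x_l(t))\big]\le BW_v(\gamma). \tag{4}$$

If $k,K$ are finite and $0\le\xi_l\le\bar x$ for all $l$, then (4) also holds with $K_l$ in place of $q_l(t)$. ◇

Appendix B contains the proof. Different choices of $\xi$ now give the rate guarantees.

**Theorem 1.** Let $k,K$ be finite, and let ties be broken arbitrarily.

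(a) If the load is at most $\rho<1$, then $r_o^-\ge\bar x-BW_o(\rho)/k$.

(b) If $G$ is bipartite, all channels are perfect and $\bar x<1/2$, then $r_o^-\ge\bar x-BW_o\big(\tfrac{\bar x}{1-\bar x}\big)/k$.

(c) Suppose that all links of $\mathcal L$ can be served at rate $(1+\Delta)\bar x$, where $\Delta>0$. Let $\hat x$ be the largest rate in $[0,\bar x]$ available to $o$ while they receive $\bar x$. Then, for $l\in\mathcal L$ and $0<\delta\le1$,

$$r_l^-\ge\bar x-\frac{BW_l\big(\frac1{1+\Delta}\big)+k\bar x}{K},\qquad r_o^-\ge(1-\delta)\hat x-\frac{BW_o\big(\frac1{1+\delta\Delta}\big)}{k}. \qquad ◇$$

*Proof.* We apply the second assertion of Lemma 2 with $\xi_l=\bar x$ on $\mathcal L$. The terms of existing links are then nonnegative, so any of them may be discarded.

For (a), take $v=o$, $\gamma=\rho$, $\mu=(\bar x/\rho)\mathbf 1$ and $\xi_o=\bar x$. For (b), take instead $\gamma=\bar x/(1-\bar x)$ and $\mu_l=1/(1+\gamma)=1-\bar x$.

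For (c), let $\mu'\in\mathcal C$ equal $(1+\Delta)\bar x$ on $\mathcal L$ and zero at $o$. The first bound follows from $v=l$, $\gamma=1/(1+\Delta)$, $\mu=\mu'$ and $\xi_o=0$, since the term of $o$ is at least $-k\bar x$.

For the second bound, let $\mu''\in\mathcal C$ equal $\bar x$ on $\mathcal L$ and $\hat x$ at $o$. Take $v=o$, $\gamma=1/(1+\delta\Delta)$, $\mu=\delta\mu'+(1-\delta)\mu''$ and $\xi_o=(1-\delta)\hat x$. ∎

Suppose that at most $f(j)$ links lie at distance $j$ from any link, where $f(j)^{1/j}\to1$. Then $W_v(\gamma)\le1+\sum_{j\ge1}f(j)\gamma^{j-1}<\infty$, so these guarantees do not deteriorate with $n$.

*Remark.* Part (c) does not rely on Theorem 1 of [1], which can fail when the request is infeasible. Consider a five-cycle together with a hub that conflicts with all five links. Let $o$ lie on the cycle, let the channels be perfect, and take $\bar x=0.3$. Then $\hat x=0.2$. Lowering the hub to $0.25$ allows $o$ to obtain $0.3$, and this raises the total utility whenever $u/2<u_n<u$. The requests below are all feasible, so this issue does not arise for them.

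## V. Starvation of Feasible Requests

Section V-A derives a drift inequality that yields lower bounds. We apply it to trees in Section V-B and to independent arrivals in Section V-C.

### A. Drift Analysis

Throughout Section V we assume the following.

1. Existing links have perfect channels, and $K\ge k+3$.
2. Link $l$ is *offered* $A_l(t)\in\{0,1\}$ packets and admits $a_l(t)=A_l(t)\mathbb 1\{q_l(t)<K_l\}$.
3. Empty links are not scheduled. Other ties are broken arbitrarily, based on the past.

When $A(t)$ is independent of the past and has mean $\bar x\mathbf 1$, this is an instance of (2) and (3). It satisfies the condition of [1] on the utility parameters, which here reads $u_n<u$.

Assumption 3 is needed because (3) lets a packet leave in the slot in which it arrives. Under the convention that service precedes arrivals, it is no restriction.

Write $I_l(t)=A_l(t-1)$ for $t\ge1$, and call $l$ *active* in slot $t$ if $I_l(t)=1$. An active existing link is nonempty, since its packet was either admitted or met a full buffer. For finite $k$ we always have $q_o(t)<k+1$, and hence

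$$r_o^+=\bar c_o\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[s_o(t)]. \tag{5}$$

Below, $O(1)$ denotes a deterministic bound that does not depend on $T$.

**Lemma 3.** If link $l$ has a perfect channel and $0\le y_l\le K_l-1$, then on every sample path

$$\sum_{t=1}^T(q_l(t)-y_l)(s_l(t)-I_l(t))\le O(1). \qquad ◇$$

The proof is in Appendix C. We call $y_l$ the *price* of link $l$.

Let dot products range over $\mathcal L$, and let $\nu(t)$ be any convex combination of feasible schedules that omit $o$. By (2), $q\cdot s+\bar c_oq_os_o\ge q\cdot\nu$. Summing Lemma 3 over $\mathcal L$ therefore gives

$$\sum_{t=1}^T\Big[q\cdot(\nu-I)+y\cdot(I-s)-\bar c_oq_os_o\Big](t)\le O(1). \tag{6}$$

We will choose $\nu$ and $y$ so that the first two terms gain a large amount, on average, for each transmission of $o$. If $q_o$ is too small to offset that gain, then $o$ can transmit only rarely.

### B. Trees of Bounded Degree

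Let $\mathcal T_h$ be the tree rooted at $o$ in which all leaves have depth $h\ge2$ and all other vertices have degree $d$. A vertex that is neither the root nor a leaf is *inner*.

**Theorem 2.** Let $d\ge3$ and $1/d\le\bar x<1/2$, let all channels be perfect, and put

$$g=\Big\lfloor\frac{(d-1)\bar x}{1-\bar x}\Big\rfloor,\qquad Y_h=(1-2\bar x)g^{h-1}.$$

There are i.i.d. offered vectors $A(t)$ on $\mathcal T_h$, with Bernoulli$(\bar x)$ coordinates correlated across links, for which Assumptions 1–3 imply the following.

(a) If $k+2\le Y_h$, then the expected total number of transmissions of $o$ is finite. In particular, $r_o^+=0$.

(b) If $k=K=\infty$, then $\liminf_T\frac1T\sum_{t=1}^TE[q_o(t)]\ge Y_h-1$.

Moreover, if $\bar x=1/P$ for an integer $P$, then (a) also holds on a tree with maximum degree $d$ and at most $2|\mathcal T_h|$ vertices, where each link is offered one packet every $P$ slots with a suitable phase. ◇

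*Proof.* We assign to each existing link a set $\Omega_l\subset[0,1)$ of measure $\bar x$, working down from the root. A finite union of intervals of total length $f\ge\bar x$ can be viewed as a circle. On that circle, $j$ consecutive arcs of length $\bar x$ cover every point at least $\lfloor j\bar x/f\rfloor$ times.

We can therefore make the sets of the $d$ children of $o$ cover $[0,1)$. For an inner link $v$, we can make the sets of its $d-1$ children lie in $[0,1)\setminus\Omega_v$ and cover it at least $g$ times.

Draw independent uniform points $\omega(t)\in[0,1)$ and set $A_l(t)=\mathbb 1\{\omega(t)\in\Omega_l\}$. Give $o$ independent Bernoulli traffic. Then, in every slot:

- the active existing links form a feasible schedule;
- the root has an active child;
- every inactive inner link has at least $g$ active children.

Let $Y=k+2$ in case (a) and $Y=Y_h$ in case (b). For a link $l$ at depth $j\ge1$, put $\pi_l=Yg^{1-j}$. On leaves, $\pi_l\le1-2\bar x$. Use the price $y_l=\pi_l$ on inner links and $y_l=0$ on leaves. All prices are at most $K-1$.

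A scheduled link blocks its children. Thus, for the root and for every inner link $v$,

$$Ys_o\le\sum_{l\text{ child of }o}\pi_lI_l(1-s_l),\qquad \pi_vs_v(1-I_v)\le\sum_{l\text{ child of }v}\pi_lI_l(1-s_l).$$

Let $M(t)$ be the number of leaves that are active but not scheduled. Add the inequalities above and use the identity $I_v(1-s_v)-s_v(1-I_v)=I_v-s_v$. This gives

$$y\cdot(I-s)\ge Ys_o-(1-2\bar x)M. \tag{7}$$

Next, let $\nu(t)$ consist of all active existing links, together with every inactive leaf whose parent is inactive. This schedule is feasible, and $q\cdot(\nu-I)$ is the total queue at the added leaves.

A leaf counted in $M(t)$ is nonempty in slot $t+1$. Independently of the past, it is one of the added leaves in that slot with probability $1-2\bar x$. Therefore

$$E\big[q\cdot(\nu-I)\big](t+1)\ge(1-2\bar x)E[M(t)]. \tag{8}$$

Substitute (7) and (8) into (6). Since $M(t)\le n$, the shift by one slot costs only $O(1)$, and

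$$\sum_{t=1}^TE\big[(Y-q_o(t))s_o(t)\big]\le O(1). \tag{9}$$

In case (a), $Y-q_o(t)>1$ for all $t$, so (9) and (5) prove the claim.

In case (b), add to (9) the expectation of Lemma 3 for link $o$ with price $Y$. The result is $\sum_{t=1}^TE[(Y-q_o(t))I_o(t)]\le O(1)$. Now $q_o(t)\le q_o(t-1)+1$, and $I_o(t)$ is independent of $q_o(t-1)$. Each summand is thus at least $\bar x\,(Y-1-E[q_o(t-1)])$, which proves (b).

For periodic traffic, note that $3\le P\le d$ and $g=\lfloor(d-1)/(P-1)\rfloor$. Let $l$ be active when $t\equiv\phi_l\pmod P$. Let the children of $o$ use all $P$ phases. Let the children of an inner link $v$ avoid $\phi_v$ and use every other phase at least $g$ times.

If the parent of a leaf $l$ has phase $\phi_l+1$, attach to $l$ a pendant link $l'$ with phase $\phi_l+1$ and price zero. The active existing links still form a feasible schedule, and (7) holds with $M$ counting the original leaves.

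Form $\nu(t)$ by adding the following links to the active existing ones:

- each original leaf $l$ without a pendant, when $t\equiv\phi_l+1$;
- whichever of $l,l'$ has the longer queue, when $l$ has a pendant and $t\equiv\phi_l+2$.

Since $P\ge3$, the added links are inactive and $\nu(t)$ is feasible.

Suppose that $l$ is counted in $M(t)$. If it has no pendant, it contributes at least one to $q\cdot(\nu-I)$ in slot $t+1$. Otherwise both $l$ and $l'$ are nonempty in slot $t+1$ and at most one is served, so the pair contributes at least one in slot $t+2$. Hence $\sum_{t\le T}q\cdot(\nu-I)\ge\sum_{t\le T}M(t)-2n$. This replaces (8), and (9) follows as before. ∎

These trees have load $2\bar x<1$, and alternating between the two sides of the bipartition would serve every link. Before the request, an initially empty system serves each packet one slot after it arrives. The rejection is caused by the controller, which settles into following the arrival pattern and does not rearrange it for a link with a small buffer.

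### C. Independent Arrivals

Theorem 2 uses the arrivals to impose a coloring on the tree. We now make the interference constraints play that role, at the cost of a larger degree.

**Theorem 3.** Let $P\ge5$ and $H\ge1$ be integers, and put $N=P^{3H}$ and $\bar x=1/(PN)$. For every $0<k\le P^{3H^2}$, there is a network with $\bar c_o=1/N$, load at most $4/P$, at most $2P^{3H^2+16H+5}$ links, and degree at most $2P^{15H+5}$, with the following property. If all $A_l(t)$ are independent Bernoulli$(\bar x)$ variables and Assumptions 1–3 hold, then

$$r_o^+\le8P^{-H}\bar x. \qquad ◇$$

*Proof.* Put

$$p=P-1,\qquad m=\bar x^{-5},\qquad \eta_j=\frac{m\bar x\,N^{j-1}}{(p-2)^j}.$$

The sequence $\eta_j$ is increasing, and $\eta_H\ge P^{3H^2+8H+4}>k+2$.

If $k+2<\eta_1$, use a star with center $o$ and $m$ leaves, which meets the bounds on load, size and degree. The center can be scheduled only if the number of active leaves is at most $q_o/N<m\bar x/2$. By Chebyshev's inequality, this has probability at most $4/(m\bar x)=4\bar x^4$, and (5) gives the claim.

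Otherwise, choose $h<H$ with $\eta_h\le k+2<\eta_{h+1}$. Then

$$\eta_h\le K-1,\qquad \bar c_oq_o(t)\le\eta_{h+1}/N\le\eta_h/2. \tag{10}$$

*The network.* A *block* is a clique of $N$ links, labeled $1,\dots,N$. To join two blocks is to make every link of one conflict with every link of the other. A *cell* has one block $(i,j)$ for each ordered pair of distinct $i,j\in\{1,\dots,p\}$, and $(i,j)$ is joined to $(j,i)$. The $p-1$ blocks with first coordinate $i$ form a *team*.

Start with one cell of height $h$. Each team in a cell of height $j\ge2$ is the *parent* of $N$ new cells of height $j-1$, and each of its blocks is joined to every block of those cells. The parent of the top cell is the *root team*, which consists of one block $\mathcal R$ and the link $o$. Its links conflict with each other and with all links of the top cell.

Teams of height one are *bottom teams*. For each bottom team and each label, add a *fan* of $m$ links. A link of this fan conflicts only with the $p-1$ links of that team that carry that label.

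There are $D=p(pN)^{h-1}$ bottom teams, at most $2D/\bar x$ block links, and $DNm$ fan links. Thus $n\le2DNm\le2P^{3H^2+16H+5}$. Each link conflicts with at most $m$ fan links and at most $P^2N^2\le m$ other links, which gives the degree bound.

To bound the load, divide the blocks of the cells into four classes, according to the parity of the height and whether $i<j$. Put $\mathcal R$ in one of the two classes with the parity of $h+1$, and put $o$ in the other. Put all fans in a class of even parity. Choose a class and a label uniformly, and schedule that class, using only the chosen label in each block. Every link then receives rate at least $1/(4N)=P\bar x/4$.

Call a team $\tau$ *busy* if at least one of its links is scheduled, and define

$$e_\tau(t)=\Pr(\tau\text{ is busy in slot }t)-1/P.$$

*The price term.* Give price $\eta_j$ to the links in cells of height $j$, price $\eta_h$ to $\mathcal R$, and price zero to the fans. These prices are allowed by (10).

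If a cell has $i$ busy teams, the number of its scheduled links is at most

$$i(p-1)-\binom i2\le(p-2)i+1.$$

If its parent is busy, both this number and $i$ are zero. So the number is always at most $(p-2)i+1-\mathbb 1\{\text{parent busy}\}$. The expected number of active links in the cell is $p(p-1)/P$. Using $P=p+1$, we obtain

$$E\sum_{l\in\text{cell}}(I_l-s_l)\ge e_{\text{parent}}-(p-2)\sum_{\tau\text{ in cell}}e_\tau.$$

For the root team, $E\sum_{l\in\mathcal R}(I_l-s_l)=E[s_o]-e_{\text{root}}$.

Multiply these relations by the prices and add them. Since $N\eta_{j-1}=(p-2)\eta_j$, all terms $e_\tau$ cancel except those of bottom teams. Hence

$$E\big[y\cdot(I-s)\big](t)\ge\eta_hE[s_o(t)]-m\bar x\sum_{\tau\text{ bottom}}e_\tau(t). \tag{11}$$

*The comparison term.* Color the teams with $P$ colors, from the top down, so that the teams of each cell and its parent all have different colors. Choose a color and a label uniformly. Schedule the block links that have this color and label, together with all fans they do not block. This schedule is feasible and omits $o$. Its mean $\nu$ equals $\bar x$ on block links and $1-\bar x$ on fan links.

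Put $z_l=q_l(t)-s_l(t)$, so that $q_l(t+1)=z_l+a_l(t)$. The variable $z_l$ is independent of $I_l(t+1)=A_l(t)$, and $a_l(t)A_l(t)=a_l(t)$. Therefore

$$E\big[q_l(\nu_l-I_l)\big](t+1)=(\nu_l-\bar x)E[z_l]-(1-\nu_l)E[a_l(t)].$$

This is at least $-\bar x$ for a block link, and at least $(1-2\bar x)E[z_l]-\bar x^2$ for a fan link.

For a fan $F$, let $S_F=\sum_{l\in F}I_l(t)$. If a bottom team $\tau$ is busy in slot $t$, then one of its fans $F$ is blocked, and $\sum_{l\in F}z_l\ge S_F$. Summing over the $N$ fans of $\tau$, we have

$$\sum_F\sum_{l\in F}z_l\ge m\bar x\,\mathbb 1\{\tau\text{ busy}\}-\sum_F|S_F-m\bar x|.$$

The last sum has expectation at most $N\sqrt{m\bar x}\le m\bar x^2$. Since $N\bar x=1/P$, the fans of $\tau$ contribute at least $m\bar x\,e_\tau(t)-3m\bar x^2$. All block links together contribute at least $-2D\ge-Dm\bar x^2$. Thus

$$E\big[q\cdot(\nu-I)\big](t+1)\ge m\bar x\sum_{\tau\text{ bottom}}e_\tau(t)-4Dm\bar x^2. \tag{12}$$

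*The rate of the request.* Substitute (10), (11) and (12) into (6). The terms $e_\tau$ cancel up to $O(1)$, leaving

$$\frac{\eta_h}{2}\sum_{t=1}^TE[s_o(t)]\le4Dm\bar x^2\,T+O(1).$$

Finally, $Dm\bar x=\eta_h\,(p(p-2))^h\le\eta_hP^{2H}$. By (5), $r_o^+\le8\bar xP^{2H}/N=8P^{-H}\bar x$. ∎

## VI. The Optimal Scaling

Combining Sections IV and V determines how far (1) can be improved in both settings.

**Corollary 1.** Fix $d$ and $\bar x<1/2$ such that $g=(d-1)\bar x/(1-\bar x)$ is an integer at least 2, and put $\alpha=\log g/\log(d-1)$. Consider all instances with a bipartite conflict graph, at most $n$ links, degree at most $d$, perfect channels, and arrivals in $\{0,1\}$.

(a) The loss constant of this class is $\Theta(n^\alpha)$.

(b) For $k=K=\infty$, the supremum of $\limsup_T\frac1T\sum_{t=1}^TE[q_v(t)]$ over these instances and their links $v$ is $\Theta(n^\alpha)$. ◇

*Proof.* Let $\gamma=\bar x/(1-\bar x)$ and $R=\lceil\log_{d-1}n\rceil$. At most $d(d-1)^{j-1}$ links lie at distance $j$ from $v$, so

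$$W_v(\gamma)\le1+d\sum_{j=1}^Rg^{j-1}+n\gamma^R=O(g^R)=O(n^\alpha).$$

Theorem 1(b) gives the upper bound in (a). For (b), apply (4) with $\mu=(1-\bar x)\mathbf 1$, $\xi_v=1-\bar x$, and $\xi_l=\bar x$ elsewhere. The mean queue is then at most $BW_v(\gamma)/(1-2\bar x)$.

For the lower bounds, take the largest $h$ with $|\mathcal T_h|\le n$, so that $Y_h=\Theta(n^\alpha)$. Theorem 2(a) with $k=Y_h-2$ shows that the loss constant is at least $\bar x(Y_h-2)$. Theorem 2(b) gives the queue bound. ∎

**Corollary 2.** Fix $P\ge5$, let $H\to\infty$, and put $n=2P^{3H^2+16H+5}$. Consider the instances with independent Bernoulli offered traffic that have the rate $\bar x$ of Theorem 3 and satisfy its bounds on load, size and degree. Their loss constant is $n\exp(-\Theta(\sqrt{\log n}))$. ◇

*Proof.* We have $H=\Theta(\sqrt{\log n})$. Theorem 3 with $k=P^{3H^2}$ gives the lower bound $k\bar x(1-8P^{-H})=ne^{-O(H)}$.

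For the upper bound, take $R=\lfloor H/20\rfloor$. For large $H$, at most $(2P^{15H+5})^{R+1}\le\sqrt n$ links lie within distance $R$ of $o$. Hence $W_o(4/P)\le\sqrt n+n(4/P)^R=ne^{-\Omega(H)}$, and Theorem 1(a) applies. ∎

## VII. Conclusions

We have studied how large a buffer the admission test of [1] needs in order to recognize a feasible request. At a fixed load below one, a size-independent buffer gives any prescribed accuracy on graphs of uniformly subexponential growth. Bounded degree alone is not enough. For bipartite graphs with perfect channels, we found the exact worst-case order at the rates covered by Corollary 1.

The lower bounds concern this controller with silent empty links, and they do not exclude better tests based on other schedulers. We have not determined the exponent when $(d-1)\bar x/(1-\bar x)$ exceeds one and is not an integer. It also remains open whether independent arrivals can force polynomial buffers at constant degree, since Theorem 3 uses degree $\exp(O(\sqrt{\log n}))$.

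## Appendix A: Proof of Lemma 1

Let $\mathcal B_j$ be the set of links within distance $j$ of $v$. For $j\ge1$, let $s'$ be a feasible schedule supported on $\mathcal B_{j-1}$. Replacing $s$ by $s'$ on $\mathcal B_j$ gives a feasible schedule, because no link outside $\mathcal B_j$ conflicts with a link of $\mathcal B_{j-1}$. The optimality of $s$ implies

$$\sum_{l\in\mathcal B_j}q_l\bar c_ls_l\ge\sum_{l\in\mathcal B_{j-1}}q_l\bar c_ls'_l. \tag{13}$$

Multiply (13) by $(1-\gamma)\gamma^{j-1}$ and sum over $j\ge1$. On the left, the coefficient of $q_l\bar c_ls_l$ is $w_l$.

If $\mu\in\mathcal C$, let $s'$ be the restriction to $\mathcal B_{j-1}$ of a random schedule with mean service $\mu$, and take expectations. On the right, a link at distance $i$ contributes $\gamma^iq_l\mu_l$.

If $G$ is bipartite, let $s'$ consist of the links at distances $j-1,j-3,\dots$ from $v$, which form an independent set. A link at distance $i$ then contributes

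$$q_l\bar c_l(1-\gamma)(\gamma^i+\gamma^{i+2}+\cdots)=\frac{\gamma^iq_l\bar c_l}{1+\gamma}=\gamma^iq_l\mu_l.$$

In both cases, $\gamma^i$ equals $1$ for $l=v$ and $\gamma w_l$ otherwise. ∎

## Appendix B: Proof of Lemma 2

Let $V(t)=\frac12\sum_lw_lq_l(t)^2$. Condition on the past and on the decisions (2) in slot $t$. Squaring (3) and applying Lemma 1 shows that the conditional expectation of $V(t+1)-V(t)$ is at most

$$BW_v(\gamma)+\sum_lw_lq_l(t)\big(x_l(t)-\bar c_ls_l(t)\big)\le BW_v(\gamma)+\sum_lw_lq_l(t)\big(x_l(t)-\xi_l\big).$$

Take expectations, sum over $t$, and use $V\ge0$ to obtain (4).

If $0\le\xi_l\le\bar x$, then (2) gives $(K_l-q_l(t))(x_l(t)-\xi_l)\ge0$. Equivalently, $K_l(\xi_l-x_l(t))\le q_l(t)(\xi_l-x_l(t))$, which proves the second assertion. ∎

## Appendix C: Proof of Lemma 3

We omit the subscript $l$. Put $z(t)=q(t-1)-s(t-1)$, which is nonnegative by Assumption 3. Then

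$$q(t)=z(t)+a(t-1),\qquad z(t+1)=z(t)+a(t-1)-s(t).$$

Let $\Phi(z)=\frac12(z+\frac12-y)^2$. If $z$ increases in this step, then $q(t)=z(t)+1$ and $\Phi$ changes by $q(t)-y$. If $z$ decreases, then $q(t)=z(t)$ and $\Phi$ changes by $-(q(t)-y)$. Consequently,

$$\sum_{t=1}^T(q(t)-y)(s(t)-a(t-1))=\Phi(z(1))-\Phi(z(T+1))\le\Phi(z(1)).$$

The right side is bounded because $0\le z(1)\le q(0)$.

It remains to replace $a(t-1)$ by $I(t)$. They differ only when an offered packet is refused. In that case $a(t-1)=0$, $I(t)=1$ and $q(t)\ge K_l-1\ge y$, so the replacement cannot increase the sum. ∎
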